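\documentclass[letterpaper,10pt,conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage{algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{problem}{Problem}
\newtheorem{example}{Example}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\I}{\mathcal{I}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\val}{\operatorname{val}}

\title{A Counterexample and a Short Corrected Guarantee for Resilient
$k$-Connected Submodular Maximization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A team of $N$ robots that may lose $\beta$ members needs trajectories that
protect both its monotone submodular objective and its network. Hwang et al.\
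proposed the algorithm RES-CON for this task and claimed the approximation
ratio $\rho\mu^2(1-e^{-\kappa})/\kappa$. Here $\rho$ is a price of
connectivity, $\kappa$ and $\nu$ are curvatures, and
$\mu=\max\{1-\nu,1/(\beta+1),1/(N-\beta)\}$. This theorem is false: with three
robots and $\rho=1$, the ratio can be arbitrarily small. We give a short,
self-contained proof of a corrected version, under the original standing
assumptions and with three changes. Greedy gains are computed without the bait
set, $\rho$ is replaced by its minimum with a second price $\sigma$ measured
on single trajectories, and $\beta\ge1$. The ratio is then at least
$\min(\rho,\sigma)\mu^2$, even against the optimum that ignores connectivity.
Examples show that none of the three changes can be omitted. For the
unmodified algorithm and every $\beta$, the same argument gives the ratio
$\sigma(1-\nu)$.
\end{abstract}

\section{Introduction}

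Coverage and target tracking ask a robot team to choose one trajectory per
robot so as to maximize a submodular function. When robots can fail, the choice
should remain valuable after the worst $\beta$ losses, and the survivors should
still be able to communicate. Hwang, Kim, Novoseller, Shi, and
Sukhatme~\cite{hwang} combine these requirements. Their algorithm, RES-CON,
first commits $\beta$ valuable ``bait'' robots and then assigns the others
greedily. A filter rejects every move that would break $(\beta+1)$-vertex
connectivity.

Their main result, \cite[Thm.~1]{hwang}, is an approximation guarantee for
RES-CON. Its proof combines two lemmas, an independence proposition, a case
split on the attack, and several earlier analyses. One would like a simpler
proof of the same statement, but \emph{the statement is false, so we cannot
prove it at full strength}. We refute it and prove a corrected statement. The
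new proof adds up the marginal gains of the surviving robots. It needs no
curvature recursion, no case split on the attack, and no outside theorem.

The results are as follows. Throughout, $f$ is normalized, monotone,
submodular, and positive on singletons, the initial network is
$(\beta+1)$-connected, and each robot may stay in place.
\begin{itemize}
\item The claimed guarantee fails by an unbounded factor for every $\beta\ge1$
and $N\ge\beta+2$, on coverage instances where the filter rejects nothing
(Proposition~\ref{prop:false}).
\item Suppose the greedy stage ignores the bait when computing gains,
$\beta\ge1$, and $\rho$ is replaced by $\min(\rho,\sigma)$, with $\sigma$ as in
Definition~\ref{def:price}. Then the claimed inequality holds, even without
the factor $(1-e^{-\kappa})/\kappa$. The unmodified algorithm has ratio at
least $\sigma(1-\nu)$ (Theorem~\ref{thm:main}).
\item Each of the three changes is needed when the other two are kept, and the
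corrected bound is asymptotically attained at $\beta=1$, $N=5$
(Section~\ref{sec:examples}).
\end{itemize}

\section{Related Work}

Table~\ref{tab:related} lists the guarantees closest to ours.

\textbf{Greedy selection and curvature.} Over a matroid, greedy selection has
ratio $1/2$~\cite{fisher}. Conforti and Cornu\'ejols~\cite{conforti} refine
this to $1/(1+\kappa)$, and obtain $(1-e^{-\kappa})/\kappa$ under a
cardinality constraint. Our inequality~\eqref{eq:greedy} and
Remark~\ref{rem:kappa} are these classical matroid arguments, written for one
trajectory per robot.

\textbf{Selection under removals.} The bait-plus-greedy design appears in
Orlin et al.~\cite{orlin} and Tzoumas et al.~\cite{tzoumas17}, and is extended
to matroids in~\cite{tzoumas18}. We take from this line of work the comparison
with the optimum under a removal of our choosing, and the use of a surviving
bait to pay for removed elements. The closest result is that of Zhou et
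al.~\cite{zhou19}, who obtain $\mu/2$ with one trajectory per robot and no
connectivity constraint. Their greedy stage ignores the bait, and our corrected
rule restores that choice. Tzoumas et al.~\cite[Ex.~1]{tzoumas17} already
observe that counting the bait can give a suboptimal selection.
Proposition~\ref{prop:false} makes this loss unbounded. Zhou et
al.~\cite[Rem.~2]{zhou22} obtain $1-\nu$ when each robot picks its best
trajectory in isolation. Theorem~\ref{thm:main}(a) carries that bound over to
the filtered greedy algorithm.

\textbf{Selection under connectivity.} Shi et al.~\cite{shi} study connected
teams without removals, where greedy selection can be arbitrarily poor. The
problem treated here, the filter, and the price $\rho$ are due to Hwang et
al.~\cite{hwang}. Their connectivity guarantee is unaffected by our examples.

\begin{table}[t]
\centering
\caption{Ratios with one trajectory per robot}
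\label{tab:related}
\footnotesize
\begin{tabular}{@{}lccl@{}}
\toprule
Work & Removals & Network & Ratio\\
\midrule
Greedy \cite{conforti} & no & no & $1/(1+\kappa)$\\
Bait and greedy \cite{zhou19} & yes & no & $\mu/2$\\
Myopic \cite{zhou22} & yes & no & $1-\nu$\\
Claim of \cite{hwang} (false) & yes & yes & $\rho\mu^2(1-e^{-\kappa})/\kappa$\\
Here, original rule & yes & yes & $\sigma(1-\nu)$\\
Here, corrected rule & $\beta\ge1$ & yes & $\min(\rho,\sigma)\mu^2$\\
\bottomrule
\end{tabular}
\end{table}

\section{Problem Formulation}

\subsection{Trajectories and Objective}

Robots $1,\dots,N$ have disjoint finite trajectory sets $\T_1,\dots,\T_N$, with
union $\T$. An \emph{assignment} contains exactly one element of each $\T_i$.
The objective $f:2^{\T}\to\mathbb{R}_{\ge0}$ is monotone and submodular, with
$f(\emptyset)=0$. Write $f(s)=f(\{s\})$,
$f(s\mid X)=f(X\cup\{s\})-f(X)$, and
\[
m_i=\max_{s\in\T_i}f(s).
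\]

\subsection{Network and Failures}

Two robots are adjacent when the endpoints of their trajectories are at
distance at most $r_c$. Fix an integer $\beta$ with $0\le\beta<N$. Let $\I$ be
the family of assignments whose graph is $(\beta+1)$-vertex-connected. As
usual, the complete graph on $N$ vertices is $(N-1)$-connected. The worst-case
value of an assignment $S$ is
\[
\val(S)=\min_{B\subseteq S,\ |B|\le\beta}f(S\setminus B).
\]

\subsection{Assumptions}

\begin{assumption}[Feasible start]\label{ass:start}
Each $\T_i$ contains a trajectory that stays in place, and the assignment $S_0$
formed by these trajectories lies in $\I$.
\end{assumption}

\begin{assumption}[Positive singletons]\label{ass:pos}
$f(s)>0$ for all $s\in\T$.
\end{assumption}

These are the assumptions of~\cite{hwang}. There the stay trajectory is called
the fallback, and it must belong to $\T_i$ for the output to lie in $\I$.

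\subsection{Problem Statement and Benchmarks}

\begin{problem}[\cite{hwang}]
Find $S\in\I$ maximizing $\val(S)$.
\end{problem}

Let $f^\star_\I$ be the optimal value, and let $f^\star$ be the maximum of
$\val$ over all assignments. Since $f^\star\ge f^\star_\I$, we prove guarantees
against $f^\star$ and give counterexamples against $f^\star_\I$.

\section{Methodology and Theoretical Analysis}

\subsection{The Algorithm}

For an assignment $S$ and a trajectory $s$, let $S[s]$ be the assignment in
which the owner of $s$ switches to $s$. Algorithm~\ref{alg} has two versions,
which differ only in line~\ref{line:rule}. The \emph{original rule} gives
RES-CON, whose line~13 in~\cite{hwang} maximizes $f(s\mid A_1\cup A_2)$. The
\emph{corrected rule} maximizes $f(s\mid A_2)$. Ties are broken arbitrarily.

\begin{algorithm}[t]
\caption{RES-CON with the original or corrected rule}
\label{alg}
\begin{algorithmic}[1]
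\State $S\gets S_0$; \ $A_1\gets\emptyset$; \ $A_2\gets\emptyset$
\State Number the robots so that $m_1\ge\dots\ge m_N$
\For{$i=1,\dots,\beta$} \Comment{bait stage}
  \State $F_i\gets\{s\in\T_i: S[s]\in\I\}$
  \State Choose $a_i\in F_i$ maximizing $f(s)$
  \State $A_1\gets A_1\cup\{a_i\}$; \ $S\gets S[a_i]$
\EndFor
\For{$i=\beta+1,\dots,N$} \Comment{greedy stage}
  \State $F_i\gets\{s\text{ of an uncommitted robot}: S[s]\in\I\}$
  \State $C_i\gets A_1\cup A_2$ (original) or $A_2$ (corrected)\label{line:rule}
  \State Choose $a_i\in F_i$ maximizing $f(s\mid C_i)$
  \State $A_2\gets A_2\cup\{a_i\}$; \ $S\gets S[a_i]$
\EndFor
\State \Return $A=A_1\cup A_2$
\end{algorithmic}
\end{algorithm}

For the analysis, renumber the greedy robots in order of commitment. Then
$a_i\in\T_i$ for all $i$, and $m_i\ge m_j$ whenever $i\le\beta<j$.

\subsection{Connectivity and Survivability}

The stay trajectory of an uncommitted robot leaves $S$ unchanged. Hence every
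$F_i$ is nonempty, no separate fallback step is needed, and $S\in\I$
throughout. At the end $S=A$. Thus $A\in\I$ under either rule, and its graph
stays connected after any $\beta$ removals, as in~\cite[Prop.~2]{hwang}.

\subsection{Curvature and the Price of Connectivity}

The constrained and global curvatures, both in $[0,1]$, are
\begin{align*}
\nu&=1-\min_{S\in\I}\min_{s\in S}\frac{f(s\mid S\setminus\{s\})}{f(s)},\\
\kappa&=1-\min_{s\in\T}\frac{f(s\mid\T\setminus\{s\})}{f(s)}.
\end{align*}
By submodularity,
\begin{equation}\label{eq:curv}
f(s\mid X)\ge(1-\nu)f(s)
\end{equation}
whenever $s\notin X$ and $X\cup\{s\}$ is contained in a member of $\I$. Put
\[
h=\max\Big\{\frac1{\beta+1},\frac1{N-\beta}\Big\},\qquad
\mu=\max\{1-\nu,h\}.
\]

\begin{definition}[Two prices]\label{def:price}
Fix a run of either version. For $i>\beta$, the gain obtained and the best gain
without the filter are
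\[
d_i=f(a_i\mid C_i),\qquad
g_i=\max_{s\in\T_i\cup\dots\cup\T_N}f(s\mid C_i).
\]
For every $i$, let $\ell_i=\max_{s\in F_i}f(s)$. Define
\[
\rho=\min_{i>\beta:\ g_i>0}\frac{d_i}{g_i},\qquad
\sigma=\min_{1\le i\le N}\frac{\ell_i}{m_i},
\]
with $\rho=1$ if no $g_i$ is positive.
\end{definition}

The price $\rho$ is that of~\cite[Def.~1]{hwang}, evaluated with the gains of
the rule in use. The price $\sigma$ concerns standalone values and includes the
bait stage. Both can be computed during the run. Both lie in $[0,1]$, since
$d_i\le g_i$ and $\ell_1=f(a_1)\le m_1$. Both equal $1$ if the filter rejects
nothing.

\subsection{The Failure of the Claimed Bound}

Theorem~1 of~\cite{hwang} asserts that, under the original rule,
\begin{equation}\label{eq:claim}
\val(A)\ge\rho\,\mu^2\,\frac{1-e^{-\kappa}}{\kappa}\,f^\star_\I .
\end{equation}
The fraction, read as $1$ at $\kappa=0$, lies in $[1-1/e,1]$.

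In all our examples, $f$ counts covered targets and each robot has two
trajectories, \emph{stay} and \emph{move}. A target is \emph{private} if only
one trajectory covers it.

\begin{proposition}\label{prop:false}
For every $\beta\ge1$ and $N\ge\beta+2$, there are instances satisfying
Assumptions~\ref{ass:start}--\ref{ass:pos} on which the original rule has
$\rho=\sigma=1$ and $\val(A)/f^\star_\I$ is arbitrarily small. In particular,
\eqref{eq:claim} is false.
\end{proposition}

\begin{proof}
Put all endpoints within range of one another, so that the filter rejects
nothing. Each stay covers one private target. Each move covers the same $M\ge2$
common targets. The bait robots move. After that, a move gains $0$ and a stay
gains $1$, so all other robots stay. Removing the bait gives
$\val(A)\le N-\beta$. If instead all robots move, the value is $M$ after any
$\beta$ removals, so $f^\star_\I\ge M$. The right side of~\eqref{eq:claim} is
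at least $h^2(1-1/e)M$, which is unbounded in $M$.
\end{proof}

For $N=3$, $\beta=1$, and $M=20$, the algorithm retains $2$ targets,
while~\eqref{eq:claim} promises more than $3$. The instance fits the
disc-sensing model of~\cite{hwang}. Start the robots on a circle with one
target beneath each, cluster $M$ targets at the center, and take a small
sensing radius and a large $r_c$.

On this instance, \cite[Lemma~1]{hwang} already fails. Its proof uses gains
relative to $A_2$, whereas the algorithm maximizes gains relative to
$A_1\cup A_2$. The additional hypothesis on the filter
in~\cite[Prop.~3]{hwang} does not help, since here the filter accepts every
candidate.

\subsection{Main Theorem}

\begin{theorem}[Corrected guarantee]\label{thm:main}
Let Assumptions~\ref{ass:start}--\ref{ass:pos} hold, let $A$ be the output of
Algorithm~\ref{alg}, and put $\lambda=\min(\rho,\sigma)$.
\begin{enumerate}
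\item[(a)] Under either rule, $\val(A)\ge\sigma(1-\nu)f^\star$.
\item[(b)] Under the corrected rule,
\[
\val(A)\ge\frac{\lambda f^\star}{\min\{N-\beta,\ 2(\beta+1)\}}.
\]
\item[(c)] Under the corrected rule with $\beta\ge1$,
\[
\val(A)\ge\lambda\mu^2f^\star
\ge\lambda\mu^2\,\frac{1-e^{-\kappa}}{\kappa}\,f^\star_\I .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Let $V=\val(A)$, and let $U$ be the set of robots that survive a worst removal
from $A$. Let $\{o_1,\dots,o_N\}$ attain $f^\star$, with $o_i\in\T_i$, and write
$O_W=\{o_i:i\in W\}$. The adversary can leave any set $W$ of at least $N-\beta$
robots, so for every such $W$,
\begin{equation}\label{eq:opt}
f^\star\le f(O_W)\le\sum_{i\in W}m_i .
\end{equation}
List $A$ in order of commitment, but under the corrected rule move the bait to
the end of the list. Let $p_i$ be the marginal gain of $a_i$ relative to its
predecessors in the list. Then $p_i=d_i$ for $i>\beta$. Deleting elements from
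the list cannot decrease the gains of the others, so
\begin{equation}\label{eq:survive}
V\ge\sum_{i\in U}p_i .
\end{equation}

\emph{Part (a).} We claim that $p_i\ge(1-\nu)\ell_i$ for every $i$. For
$i\le\beta$ this is~\eqref{eq:curv}, because $A\in\I$ and $f(a_i)=\ell_i$. For
$i>\beta$, take $s\in F_i$ with $f(s)=\ell_i$. The assignment $S[s]$ tested at
step $i$ lies in $\I$ and contains $C_i\cup\{s\}$. The greedy choice
and~\eqref{eq:curv} give $p_i\ge f(s\mid C_i)\ge(1-\nu)\ell_i$. Now
\eqref{eq:survive}, the bound $\ell_i\ge\sigma m_i$, and~\eqref{eq:opt} with
$W=U$ yield
\[
V\ge(1-\nu)\,\sigma\sum_{i\in U}m_i\ge(1-\nu)\,\sigma f^\star .
\]

\emph{Part (b).} Let $W=\{\beta+1,\dots,N\}$ and $m=\max_{i\in W}m_i$. Each bait
has $f(a_i)=\ell_i\ge\sigma m$. Since $C_{\beta+1}=\emptyset$, we also have
$f(a_{\beta+1})\ge\rho g_{\beta+1}=\rho m$. One of these $\beta+1$ trajectories
survives, so
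\begin{equation}\label{eq:single}
V\ge\lambda m .
\end{equation}
Together with~\eqref{eq:opt}, this gives $\lambda f^\star\le(N-\beta)V$.

Next, $f(A_2)=\sum_{i\in W}d_i$. Also
$f(o_i\mid A_2)\le f(o_i\mid C_i)\le g_i$ for $i\in W$, because
$C_i\subseteq A_2$. Therefore
\begin{equation}\label{eq:greedy}
f^\star\le f(O_W\cup A_2)\le\sum_{i\in W}(d_i+g_i)\le2\sum_{i\in W}g_i .
\end{equation}
At most $\beta$ robots of $W$ are removed, and each has
$\lambda g_i\le\lambda m\le V$ by~\eqref{eq:single}. Each surviving robot of
$W$ has $\lambda g_i\le d_i=p_i$, and these terms total at most $V$
by~\eqref{eq:survive}. Hence $\lambda\sum_{i\in W}g_i\le(\beta+1)V$,
and~\eqref{eq:greedy} gives $\lambda f^\star\le2(\beta+1)V$.

\emph{Part (c).} By (a) and (b),
\[
V\ge\lambda\max\Big\{1-\nu,\ \frac1{N-\beta},\ \frac1{2(\beta+1)}\Big\}f^\star .
\]
The first two entries are at least their squares. For $\beta\ge1$, the third is
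at least $1/(\beta+1)^2$. So the maximum is at least $\mu^2$. Finally,
$(1-e^{-\kappa})/\kappa\le1$ and $f^\star_\I\le f^\star$.
\end{proof}

\begin{remark}[Global curvature]\label{rem:kappa}
In (b), $2(\beta+1)$ can be replaced by $(1+\kappa)(\beta+1)$. Let
$J=\{i\in W:a_i\ne o_i\}$. Adding $a_i$, for $i\in J$, to any set not containing
it gains at least $(1-\kappa)f(a_i)\ge(1-\kappa)d_i$. Thus
\begin{align*}
f(O_W)+(1-\kappa)\sum_{i\in J}d_i&\le f(O_W\cup A_2)\\
&\le\sum_{i\in W}d_i+\sum_{i\in J}g_i .
\end{align*}
It follows that
\[
f^\star\le\sum_{i\in W\setminus J}d_i+\sum_{i\in J}(\kappa d_i+g_i)
\le(1+\kappa)\sum_{i\in W}g_i ,
\]
which replaces~\eqref{eq:greedy}. For $\beta=0$ and $\lambda=1$, this is the
classical ratio $1/(1+\kappa)$.
\end{remark}

\begin{corollary}[When the claimed bound holds]
Let Assumptions~\ref{ass:start}--\ref{ass:pos} hold, and suppose that
$\sigma\ge\rho$, as happens when the filter rejects nothing.
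Then~\eqref{eq:claim} holds under the corrected rule if $\beta\ge1$, and under
either rule if $1-\nu\ge h^2$.
\end{corollary}

\begin{proof}
The first statement is (c) with $\lambda=\rho$. In the second,
$1-\nu\ge\mu^2$, so (a) applies.
\end{proof}

\section{Further Counterexamples and Tightness}
\label{sec:examples}

Proposition~\ref{prop:false} shows that (c) needs the corrected rule. We now
show that it also needs the second price and the condition $\beta\ge1$.

\subsection{The Price $\rho$ Is Not Enough}

Take three robots $x,y,z$ on a line, with $\beta=1$, $r_c=4$, and $M\ge2$.
Table~\ref{tab:ex} gives their endpoints and targets. An assignment is feasible
exactly when its graph is a triangle. The only pair of endpoints out of range
is $\{0,5\}$, so the only forbidden combination is that $x$ moves while $y$
stays. In both examples the bait covers only private targets, so the two rules
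behave identically.

\begin{table}[t]
\centering
\caption{Targets covered. Numbers count private targets, and $Q$ is a shared
set of $M$ targets}
\label{tab:ex}
\footnotesize
\begin{tabular}{@{}lccc@{}}
\toprule
Trajectory & Endpoint & Example~\ref{ex:bait} & Example~\ref{ex:hidden}\\
\midrule
$x$ stays & $1$ & $1$ & $1$\\
$x$ moves & $5$ & $M+1$ & $Q$\\
$y$ stays & $0$ & $1$ & $Q$ and $1$\\
$y$ moves & $4$ & $M$ & $M$\\
$z$ stays & $2$ & $1$ & $M+2$\\
$z$ moves & $3$ & $1$ & $M+2$\\
\bottomrule
\end{tabular}
\end{table}

\begin{example}[A blocked bait]\label{ex:bait}
Here $f$ is additive, so $\nu=\kappa=0$. The bait is $x$. Its move is rejected,
and it stays. Next $y$ moves, gaining $M$, and then $z$ gains $1$. Both greedy
gains are the best possible without the filter, so $\rho=1$. Removing $y$ gives
$\val(A)\le2$. Moving both $x$ and $y$ is feasible, so $f^\star_\I\ge M+1$.

The ratio tends to zero while $N,\beta,\nu,\kappa,\rho$ stay fixed. No
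everywhere positive function of these five parameters can therefore be a valid
guarantee, under either rule. The example also refutes the step in Case~B of
the proof of~\cite[Thm.~1]{hwang} asserting that a surviving bait is worth at
least as much as a removed greedy trajectory. The second price records the
loss, since $\sigma=1/(M+1)$.
\end{example}

\begin{example}[Charging only the bait does not suffice]\label{ex:hidden}
The bait is $z$, and it receives a best trajectory. Next $y$ stays, with the
largest available gain $M+1$. Then $x$ stays, since staying gains $1$ and
moving would gain $0$. Again $\rho=1$. The only two trajectories that overlap
form the forbidden combination, so $\nu=0$ and $\mu=1$. Removing $z$ gives
$\val(A)\le M+2$. Moving both $x$ and $y$ shows that $f^\star_\I\ge2M$.

Thus~\eqref{eq:claim} fails for $M\ge8$, where $2(1-1/e)M>M+2$. It would still
fail if the minimum defining $\rho$ were extended to the bait stage. This is
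why $\sigma$ ranges over all $N$ steps.
\end{example}

\subsection{Tightness and the Case $\beta=0$}

\begin{proposition}\label{prop:tight}
For every $\beta\ge0$ and $N=3\beta+2$, there are instances satisfying
Assumptions~\ref{ass:start}--\ref{ass:pos} on which the corrected rule has
$\rho=\sigma=\nu=1$ and $\val(A)/f^\star_\I$ tends to $1/(2\beta+2)$.
\end{proposition}

\begin{proof}
Put all endpoints within range of one another, so that $\rho=\sigma=1$. Let
$Q_0,\dots,Q_\beta$ be disjoint sets of $M$ targets each. With $0\le j\le\beta$,
define the coverage as follows.
\begin{center}
\small
\begin{tabular}{@{}lcc@{}}
\toprule
Robot $i$ & Move & Stay\\
\midrule
$1\le i\le\beta$ & $Q_0$ & $M$ private targets\\
$i=\beta+1+j$ & $Q_j$ & $M$ private targets\\
$i=2\beta+2+j$ & $Q_0$ & $Q_j$\\
\bottomrule
\end{tabular}
\end{center}
The move of robot $i$ also covers $N+1-i$ private targets, which breaks ties.
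The stay of robot $2\beta+2$ adds nothing to the move of robot $\beta+1$, so
$\nu=1$.

The first group is the bait, and it moves. The second group then moves in
order, each robot adding a set $Q_j$ not yet covered by $A_2$. After that, the
stays of the third group gain $0$, so it also moves. Removing robots
$\beta+2,\dots,2\beta+1$ leaves only $Q_0$ and the tie-breaking targets. Hence
$\val(A)\le M+N^2$.

If all robots stay, they cover $N$ disjoint sets of size $M$, so
$f^\star_\I\ge(2\beta+2)M$. The ratio is at most $(M+N^2)/((2\beta+2)M)$, and it
is at least $1/(2\beta+2)$ by Theorem~\ref{thm:main}(b). Let $M\to\infty$.
\end{proof}

So (b) is sharp for every $\beta$ at $N=3\beta+2$. For $\beta=1$ the limit is
$1/4=\lambda\mu^2$, so the first inequality of (c) is sharp as well. For
$\beta=0$ the two rules coincide, and the construction is the classical tight
example for matroid greedy. Its ratio tends to $1/2$, whereas $\mu=1$
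and~\eqref{eq:claim} would require at least $1-1/e$.

\section{Conclusion and Future Work}

The guarantee claimed for RES-CON is false as stated. For $\beta\ge1$, it
becomes true once the greedy stage ignores the bait and $\rho$ is replaced by
$\min(\rho,\sigma)$, and it then follows from summing the gains of the
survivors. The price $\sigma$ can be much smaller than $\rho$, so the corrected
bound is weaker than the claimed one on some instances. Example~\ref{ex:bait}
shows that such a loss is unavoidable for this algorithm. Both prices are known
only after a run. Bounding them in advance from the geometry of the team is a
natural next step.

\end{document}
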